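# Newton's Compass: Sharp Limits on the Value of Direction in AC Power Flow Warm Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Bose, Hilmarsson and Suri attach to each AC power flow instance a functional $\Lambda$ that measures how the direction of a warm start error affects Newton-Raphson convergence. We ask how much $\Lambda$ can vary on an arbitrary grid. We prove that its differences between random directions are dominated, in convex order, by those of a grid with a single loaded line. In particular, its variance is below $\pi^2/8$ for every topology, size and loading, and this constant is optimal. For the solver itself at tight tolerance, small log-concave perturbations of any convergent warm start produce one of two consecutive iteration counts with high probability. The chance of beating the median by more than $m$ iterations is $O(\delta^{2^m-1})$, where $\delta$ is the relative size of the perturbation, and this exponent is optimal. Finally, we bound the slopes of $\Lambda$ by Cauchy moments and exhibit a three-bus feeder on which they are exactly Cauchy distributed.

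## 1 Introduction

Grid operation relies on solving the AC power flow (ACPF) equations many times over, usually with the Newton-Raphson (NR) method (Tinney and Hart, 1967). The cost of each solve depends on its starting point, and the dependence can be fractal (Thorp and Naqavi, 1989). This has prompted work on learned warm starts (Okhuegbe et al., 2024) and on the geometry of neural prediction errors (Kim et al., 2026).

Bose et al. (2026) describe the effect of the error's direction $v$ through a functional $\Lambda(v;D)$ of the grid snapshot $D$. They argue that direction has more leverage than magnitude, and they finetune warm starts by reinforcement learning (RL), comparing groups of random perturbations of a base prediction. On instances that already converge, their gain over supervised finetuning is below one iteration. They attribute the narrow margin to training instability. This raises the question of how much there is to gain.

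Three gaps stand in the way of an answer.

1. **The size of the directional effect is unknown:** The available bounds on $\Lambda$ depend on the instance. They leave open whether its fluctuations grow with grid size or with proximity to voltage collapse.
2. **The analysis is confined to a neighborhood of the solution:** Exploration is centered on an imperfect prediction, which may lie far outside the region of quadratic convergence.
3. **The smoothness of $\Lambda$ has not been examined:** It is unclear whether differentiating it could replace random exploration.

Our contributions address these in turn.

1. **An extremal grid:** Among all grids with $n$ unknowns, one with a single loaded line maximizes every convex moment of the difference of $\Lambda$ between two random directions (Theorem 3.1). We obtain the exact maximal variance in each dimension, with its equality cases.
2. **Concentration of the actual iteration count:** We prove dimension-free tail bounds around any convergent prediction, with the optimal exponent in the lower tail (Theorem 4.1 and Proposition 5.1).
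3. **A Cauchy law for slopes:** The fractional moments of the slope stay below those of a Cauchy variable at every unrolling depth (Theorem 3.3). The Cauchy law is attained on a feeder whose Newton-direction map is $t\mapsto t^2+c$ (Proposition 5.2).

Our starting point is that $\Lambda$ is the real trace of the Green function of a homogeneous polynomial map, in the sense of Hubbard and Papadopol (1994). Given this, the inequalities of Carbery and Wright (2001), Nazarov et al. (2002) and Fradelizi (2009) bound its fluctuations by an absolute constant. Those inequalities cover all log-concave measures and do not identify the extremal law on the sphere, which Theorem 3.1 does. Its proof uses a rotation argument that Kane (2011a,b) applied to sign changes and logarithmic derivatives of polynomials. The accompanying one-variable Fourier identity is classical; see Zhang (2026) for a recent use.

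Theorem 4.1 follows the method of Nazarov et al. (2003); see also Brudnyi (1999). Their local estimate is stated for balls and depends on a reference value of the analytic function. We compare ratios of logarithms instead, which removes the reference value, allows any convex support, and gives the sharp exponent.

**Notation.** $S^{n-1}$ is the unit sphere of $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$. The first coordinate of $v$ is $v_1$. The $j$-th iterate of a map $F$ is $F^j$. Logarithms are natural unless a base is shown.

## 2 Background

### 2.1 AC Power Flow

A snapshot $D$ fixes the admittances $Y_{ij}$, the specified injections and the bus types. The complex injection at bus $i$ is
$$
V_i\sum_j \overline{Y_{ij}}\,V_j\,e^{\mathrm i(\theta_i-\theta_j)} .
$$
The residual $g_D$ collects the active power mismatches at PV and PQ buses and the reactive power mismatches at PQ buses. We work in the $n=N_{\rm PV}+2N_{\rm PQ}\ge2$ free coordinates. The residual is polynomial in magnitudes and trigonometric in angles, so it extends to an entire map $\mathbb C^n\to\mathbb C^n$. Our upper bounds use no other property of it. Throughout, $x^*$ is a solution at which the Jacobian $J_D$ is nonsingular.

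### 2.2 NR Method and the Direction Functional

NR iterates the map $T(x)=x-J_D(x)^{-1}g_D(x)$. Its step lengths and its iteration count at tolerance $\tau$ are
$$
s_j(x_0)=\|T^j(x_0)-T^{j-1}(x_0)\|,\qquad k(x_0,\tau)=\min\{j\ge1: s_j(x_0)<\tau\}.
$$
Near the solution, $T(x^*+z)=x^*+Q(z)+O(\|z\|^3)$, where
$$
Q(z)=\tfrac12J_D(x^*)^{-1}\nabla^2g_D(x^*)[z,z].
$$
Up to an immaterial sign, the Newton-direction map of Bose et al. is $\Phi(v)=Q(v)/\|Q(v)\|$. Their direction functional is
$$
\Lambda(v)=\sum_{i\ge0}2^{-i-1}\log\|Q(\Phi^i(v))\|,\qquad v\in S^{n-1}.
$$
Their assumption (A2) is that $Q$ has no zero on $S^{n-1}$. We dispense with it by setting
$$
\Gamma_j(z)=2^{-j}\log\|Q^j(z)\|,\qquad \Gamma(z)=\lim_{j\to\infty}\Gamma_j(z)\in[-\infty,\infty).
$$
The limit exists: if $\|Q(z)\|\le C\|z\|^2$, then $\Gamma_j+2^{-j}\log C$ is nonincreasing in $j$. On the sphere, $\Gamma_j$ is the sum of the first $j$ terms of $\Lambda$. Hence
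$$
\Gamma(\rho v)=\log\rho+\Lambda(v),
$$
with $\Lambda(v)=-\infty$ if the orbit meets a zero of $Q$.

The iteration bound of Bose et al. reads $k\ge\log_2\big(\log\tau/\Gamma(x_0-x^*)\big)-1$. We do not use it in any proof, but it fixes an exchange rate: lowering $\Lambda$ by $t$ is worth as much as dividing the error magnitude by $e^t$.

## 3 Universal Bounds on Convergence Anisotropy

We need one assumption, which is weaker than (A2).

- **(B1)** $\Lambda$ is not identically $-\infty$ on $S^{n-1}$.

**Theorem 3.1 (A single loaded line is extremal).** *Assume (B1). Let $X,Y$ be nonzero random vectors in $\mathbb R^n$ such that $(OX,OY)$ has the law of $(X,Y)$ for every orthogonal $O$. Then $\Gamma$ is finite almost everywhere, and for every invertible real matrix $A$ and every convex $\psi:\mathbb R\to[0,\infty)$,*
$$
\mathbb E\,\psi\big(\Gamma(AX)-\Gamma(AY)\big)\le\mathbb E\,\psi\big(\log|X_1|-\log|Y_1|\big).
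$$

The right side does not depend on the grid, and a grid with one loaded line attains it (Section 5). The matrix $A$ allows correlated errors and different scales for angles and magnitudes. The proof is in Appendix A.

**Corollary 3.2 (The value of direction).** *Assume (B1). Let $v$ be uniform on $S^{n-1}$ and write $\bar\Lambda=\mathbb E\Lambda(v)$.*

*(a) The variance satisfies*
$$
\operatorname{Var}\Lambda(v)\le\frac{\pi^2}8-\sum_{i\ge0}\frac1{(n+2i)^2}.
$$
*Equality holds if and only if $\Lambda(v)=\log|\langle a,v\rangle|$ almost everywhere for some $a\ne0$.*

*(b) The worst direction satisfies $\sup\Lambda-\bar\Lambda\le-\mathbb E\log|v_1|<\log(2\sqrt n)$.*

*(c) The best of $K$ uniform directions $v^{(1)},\dots,v^{(K)}$ satisfies $\bar\Lambda-\mathbb E\min_i\Lambda(v^{(i)})\le\log(2eK/\pi)$.*

*(d) If the error $Z$ is Gaussian with any mean and any nonsingular covariance, then $\operatorname{Var}\Gamma(Z)\le3\pi^2/8$. If $Z$ is centered, the bound is $\pi^2/8$.*

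Thus one standard deviation of direction is worth less than a factor $3.04$ in error magnitude. The best of four directions, the group size used by Bose et al., is worth less than a factor $7$ in geometric mean. Both limits hold for all grid sizes and arbitrarily close to voltage collapse. Exceptional directions can still be very good, since $\inf\Lambda$ may equal $-\infty$.

One might look for those directions by differentiating $\Gamma_j$, which unrolls $j$ steps of the quadratic error recursion. The next result controls such derivatives even when $\Phi$ is chaotic.

**Theorem 3.3 (Slopes at every unrolling depth).** *Assume (B1), and let $(v,w)$ be a uniformly random orthonormal pair. For every $j\ge1$ and $0<q<1$,*
$$
\mathbb E\,|\partial_w\Gamma_j(v)|^q\le\frac1{\cos(\pi q/2)} .
$$
*The right side is the $q$-th absolute moment of a standard Cauchy variable.*

Corollary 3.2 and Theorem 3.3 are proved in Appendix B.

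## 4 Limits of Finetuning by Random Exploration

We now turn to the actual iteration count. Let $\hat x\in\mathbb R^n$ be a base prediction, which need not be close to $x^*$. Let $\|\cdot\|_*$ be any complex norm on $\mathbb C^n$. The maximum norm is the natural choice for errors measured bus by bus.

- **(B2)** NR is defined and converges to $x^*$ from every point of $\mathcal K=\{z\in\mathbb C^n:\|z-\hat x\|_*\le R\}$.

The basin of $x^*$ is open, so (B2) holds for some $R>0$ whenever NR converges to $x^*$ from $\hat x$. By Lemma C.1, there are constants $0<r\le M$ such that
$$
s_j\le M\quad\text{and}\quad s_{j+1}\le s_j^2/r\qquad\text{on }\mathcal K,\text{ for all }j\ge1. \tag{1}
$$
For $\tau<r$ and an integer $m\ge1$, put
$$
\beta_m=\frac{\log(M/\tau)}{\log(M/r)+2^{-m}\log(r/\tau)} .
$$
Then $\beta_m\to2^m$ as $\tau\to0$, and $\beta_m=2^m$ exactly if $M=r$.

**Exploration model.** The warm start $x_0$ has a log-concave density on a compact convex subset of $\{x\in\mathbb R^n:\|x-\hat x\|_*\le f\}$, where $3f<R$. Examples are uniform noise and Gaussian noise conditioned on a box. Set
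$$
\delta=\frac{2f}{R-f},\qquad \varepsilon_m=2e\,\delta^{\beta_m-1}.
$$

**Theorem 4.1 (Concentration of the iteration count).** *Assume (B2) and $\tau<r$. The count $k=k(x_0,\tau)$ satisfies, for all integers $j$ and $m\ge1$,*
$$
\mathbb P(k>j+m)\le\mathbb P(k>j)^{1/\varepsilon_m}.
$$

**Corollary 4.2 (The cost of saving iterations).** *In the same setting, let $\bar k$ be the largest integer with $\mathbb P(k\ge\bar k)\ge\frac12$.*

*(a) If $\varepsilon_1<1$, there is an integer $k_0$ with $\mathbb P(k\notin\{k_0,k_0+1\})\le\varepsilon_1\log(e/\varepsilon_1)$.*

*(b) The tails satisfy*
$$
\mathbb P(k<\bar k-m)\le4\,\delta^{\beta_m-1},\qquad \mathbb P(k>\bar k+m)\le2^{-1/\varepsilon_m}.
$$

*(c) A policy that achieves $k<\bar k-m$ with probability at least $\frac12$ has Kullback-Leibler divergence at least $\frac12(\beta_m-1)\log(1/\delta)-2$ from the exploration law.*

Proofs are in Appendix C. At tight tolerance, beating the median by two, three or four iterations takes at least on the order of $\delta^{-1}$, $\delta^{-3}$ or $\delta^{-7}$ rollouts. A gain of one iteration cannot be excluded, because the tolerance may fall in the middle of the distribution of a step length.

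The margin $R$ need not shrink at voltage collapse. For the fold normal form $x^2-\sigma^2$, the basin of the root $\sigma>0$ is the half-plane $\operatorname{Re}x>0$, however small $\sigma$ is. Conditioning then enters through $r$, which determines how tight the tolerance must be.

## 5 Examples

Two families of networks show that the bounds are attained. In both, every voltage magnitude equals one and the slack angle is zero.

**A star.** Join the slack bus to $n$ PV buses by lossless lines of unit reactance. The residuals are $P_i-\sin\theta_i$, and we take $|\theta_i^*|<\pi/2$.

**Proposition 5.1 (Sharpness).** *On the star, $\Lambda(v)=\log\max_i|\frac12v_i\tan\theta_i^*|$.*

*(a) If only line 1 is loaded, equality holds in Theorem 3.1, Corollary 3.2(a), the first inequality of Corollary 3.2(b), and Theorem 3.3.*

*(b) If every line is loaded, then (A2) holds. The variance of $\Lambda$ tends to the bound of Corollary 3.2(a) as $\theta_1^*\to\pi/2$ with the other angles fixed.*

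*(c) Let $\hat x=x^*=(\pi/4,0,\dots,0)$. Then (B2) holds in the maximum norm with an absolute constant $R$. For uniform noise on $[-f,f]^n$ with $3f<R$, and every $m\ge1$,*
$$
\limsup_{\tau\to0}\,\mathbb P(k<\bar k-m)\ge\tfrac19(f/9)^{2^m-1}.
$$

So the exponent $2^m-1$ is optimal in every dimension. The grid in (a) has a nonsingular Jacobian but violates (A2). That assumption therefore does not follow from voltage stability, contrary to a claim of Bose et al.

**A three-bus feeder.** Join the slack bus to PV bus 1 by a lossless line of unit reactance. Join bus 1 to PV bus 2 by a line of admittance $1-\mathrm i$. Bus 1 injects active power $P\in(0,1)$ and bus 2 injects none. We take the solution $\theta_1^*=\theta_2^*=\arcsin P$, which reaches its fold at $P=1$.

**Proposition 5.2 (Exactly Cauchy slopes).** *The feeder satisfies (A2). In a projective coordinate $t$, its Newton-direction map is*
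$$
t\mapsto t^2+c,\qquad c=-\frac{2P}{1-P^2}.
$$
*If $P>(\sqrt5-1)/2$, then $\Lambda$ is differentiable almost everywhere on the circle, and the slopes of $\Gamma_j$ converge almost everywhere to its slope. At a uniformly random direction, that slope is exactly standard Cauchy. In particular, $\Lambda$ has infinite total variation.*

Both propositions are proved in Appendix D. Above $62\%$ of this feeder's loading limit, the slope of $\Lambda$ has no mean, and an average of independent slopes has the same law as a single one. The values of $\Lambda$, which are all that a policy gradient method needs, have bounded variance on every grid. This gives a reason to prefer RL to differentiation of the unrolled error recursion.

## 6 Conclusion

We determined the largest possible fluctuations of the direction functional over all grids and found that a single loaded line attains them. We also showed that the actual iteration count concentrates under local exploration, with a sharp doubly exponential lower tail. These limits do not depend on the architecture or the RL algorithm. They do not restrict moves comparable to the margin $R$, including those that rescue a divergent prediction. We have not estimated $R$ on the benchmarks of Bose et al., so whether these limits account for their measured margins remains an empirical question.

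## References

- G. Boole. On the comparison of transcendents, with certain applications to the theory of definite integrals. *Phil. Trans. R. Soc.*, 147:745–803, 1857.
- S. Bose, H. Hilmarsson, and D. Suri. Newton's Lantern: A reinforcement learning framework for finetuning AC power flow warm start models. arXiv:2605.11102, 2026.
- H. Brolin. Invariant sets under iteration of rational functions. *Ark. Mat.*, 6:103–144, 1965.
- A. Brudnyi. Local inequalities for plurisubharmonic functions. *Ann. of Math.*, 149:511–533, 1999.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.
- M. Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electron. J. Probab.*, 14, 2009. arXiv:0807.0080.
- J. H. Hubbard and P. Papadopol. Superattractive fixed points in $\mathbb C^n$. *Indiana Univ. Math. J.*, 43:321–365, 1994.
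- D. M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity*, 20:389–412, 2011a.
- D. M. Kane. A small PRG for polynomial threshold functions of Gaussians. In *FOCS*, 2011b.
- C. Kim et al. Physics-informed but not physics-consistent: Error geometry and subspace projection for neural AC power flow. arXiv:2610.05959, 2026.
- F. Nazarov, M. Sodin, and A. Volberg. The geometric Kannan-Lovász-Simonovits lemma, dimension-free estimates for volumes of sublevel sets of polynomials, and distribution of zeroes of random analytic functions. *Algebra i Analiz*, 14, 2002. arXiv:math/0108212.
- F. Nazarov, M. Sodin, and A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel J. Math.*, 133, 2003. arXiv:math/0108213.
- S. N. Okhuegbe, A. A. Ademola, and Y. Liu. A machine learning initializer for Newton-Raphson AC power flow convergence. In *IEEE TPEC*, 2024.
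- J. S. Thorp and S. A. Naqavi. Load-flow fractals. In *IEEE CDC*, pages 1822–1827, 1989.
- W. F. Tinney and C. E. Hart. Power flow solution by Newton's method. *IEEE Trans. Power Appar. Syst.*, PAS-86:1449–1460, 1967.
- T. Zhang. Baernstein's quasi-norm monotonicity conjecture for polynomials with unimodular zero. arXiv:2610.02009, 2026.

## A Proof of Theorem 3.1

Write $\langle u\rangle=\frac1\pi\int_0^\pi u(\theta)\,d\theta$.

**Lemma A.1 (Trace on an ellipse).** *Let $z(\theta)\in\mathbb R^n$ be a homogeneous polynomial of degree $d\ge1$ in $(\cos\theta,\sin\theta)$. Put $u_j=\Gamma_j(z(\cdot))/d$ and $u=\Gamma(z(\cdot))/d$, and suppose $u\not\equiv-\infty$. With $p=d\,2^{j+1}$, there are points $\eta_1,\dots,\eta_p$ in the closed unit disc and a probability measure $\nu_j$ on $\mathbb R/\pi\mathbb Z$ such that, for all $\theta$,*
$$
u_j(\theta)-\langle u_j\rangle=\frac1p\sum_{l=1}^p\log|1-\eta_le^{2\mathrm i\theta}|=\int\log|2\sin(\theta-t)|\,d\nu_j(t). \tag{2}
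$$
*Moreover, $u$ is integrable, and there is a probability measure $\nu$ such that, for almost all $\theta$,*
$$
u(\theta)-\langle u\rangle=\int\log|2\sin(\theta-t)|\,d\nu(t). \tag{3}
$$

*Proof.* The function $\|Q^j(z(\theta))\|^2$ is a nonzero binary form of degree $p$. It factors into $p$ complex linear forms $ae^{\mathrm i\theta}+be^{-\mathrm i\theta}$. After conjugating those factors with $|a|>|b|$, we see that each modulus is a constant times $|1-\eta e^{2\mathrm i\theta}|$ with $|\eta|\le1$. The expansion
$$
\log|1-\eta e^{2\mathrm i\theta}|=-\sum_{m\ge1}\frac1m\operatorname{Re}(\eta^me^{2\mathrm im\theta}) \tag{4}
$$
shows that this logarithm has mean zero in $\theta$, which gives the first equality in (2). As a function of $\eta$, it is the Poisson integral of its values $\log|2\sin(\theta-t)|$ at the boundary points $\eta=e^{-2\mathrm it}$. Averaging the $p$ Poisson measures, with a point mass when $|\eta_l|=1$, gives $\nu_j$.

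By (2), $u_j\le\langle u_j\rangle+\log2$. Evaluating at a point where $u$ is finite shows that $\langle u_j\rangle$ is bounded below. The sequence $u_j+2^{-j}d^{-1}\log C$ is nonincreasing, so monotone convergence gives $u_j\to u$ in $L^1$. Let $\nu$ be a weak limit of a subsequence of $\nu_j$. The two sides of (3) are then integrable and have the same Fourier coefficients. $\square$

*Proof of Theorem 3.1.* Choose $v_0$ with $\Lambda(v_0)>-\infty$. By Lemma A.1, $\Lambda$ is finite almost everywhere on every great circle through $v_0$. Hence it is finite almost everywhere on the sphere.

Replace $(X,Y)$ by $(OX,OY)$, where $O$ is an independent Haar orthogonal matrix, and condition on $(X,Y)=(x,y)$. By invariance of Haar measure, we may assume
$$
x=\|x\|\,\omega(0),\qquad y=\|y\|\,\omega(\phi),\qquad \omega(\theta)=(\cos\theta,\sin\theta,0,\dots,0).
$$
The law of $(O\omega(\theta),O\omega(\theta+\phi))$ does not depend on $\theta$, so we may also average over $\theta$.

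For almost every $O$, Lemma A.1 applies to $z(\theta)=AO\omega(\theta)$. The argument of $\psi$ is then, for almost every $\theta$,
$$
\log\frac{\|x\|}{\|y\|}+u(\theta)-u(\theta+\phi)=\int W(\theta-t)\,d\nu(t),\qquad W(\theta)=\log\frac{\|x\|\,|\sin\theta|}{\|y\|\,|\sin(\theta+\phi)|}.
$$
Jensen's inequality and translation invariance give
$$
\Big\langle\psi\Big(\int W(\cdot-t)\,d\nu(t)\Big)\Big\rangle\le\langle\psi(W)\rangle .
$$
Now repeat the computation with $\log|z_1|$ in place of $\Gamma(Az)$. Its trace is $\log|O_{11}\cos\theta+O_{12}\sin\theta|$, for which $\nu$ is a point mass. So $\langle\psi(W)\rangle$ is exactly the conditional expectation of the right side of the theorem. Averaging over $(x,y)$ completes the proof. $\square$

## B Proofs of Corollary 3.2 and Theorem 3.3

Put $\hat\nu_m=\int e^{-2\mathrm imt}d\nu(t)$. By (3), (4) and Parseval's identity, for $0\le\phi\le\pi$,
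$$
\big\langle(u-u(\cdot+\phi))^2\big\rangle=\sum_{m\ge1}|\hat\nu_m|^2\,\frac{1-\cos2m\phi}{m^2}\le\phi(\pi-\phi). \tag{5}
$$

*Proof of Corollary 3.2.* **(a)** Apply Theorem 3.1 to two independent uniform directions with $\psi(t)=t^2$. This gives $\Lambda\in L^2$ and $\operatorname{Var}\Lambda(v)\le\operatorname{Var}\log|v_1|$. Since $v_1^2$ has the law $\mathrm{Beta}(\frac12,\frac{n-1}2)$, the trigamma formula gives
$$
\operatorname{Var}\log|v_1|=\sum_{i\ge0}\Big(\frac1{(1+2i)^2}-\frac1{(n+2i)^2}\Big).
$$
This is the stated bound, and every function $\log|\langle a,v\rangle|$ attains it.

Conversely, suppose equality holds. The angle $\phi$ between the two directions lies in $(0,\pi)$ almost surely. So (5) forces $|\hat\nu_1|=1$ on almost every great circle, which makes $\nu$ a point mass. Thus, on almost every plane through the origin, $F=e^{2\Gamma}$ agrees almost everywhere with the square of a linear form.

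Two independent standard Gaussian vectors span a uniform plane and, given that plane, have a joint density on it. Hence, for almost every $(x,y)$,
$$
F(x+y)+F(x-y)=2F(x)+2F(y),\qquad \big(F(x+y)-F(x-y)\big)^2=16F(x)F(y).
$$
Since $F(z)\le C^2\|z\|^2$, we may apply $\partial_{x_i}\partial_{y_l}$ to the first identity in the sense of distributions. We obtain $(\partial_i\partial_lF)(x+y)=(\partial_i\partial_lF)(x-y)$, so the Hessian of $F$ is constant. By homogeneity, $F$ is almost everywhere a nonzero positive semidefinite quadratic form. The second identity is equality in the Cauchy-Schwarz inequality for this form, so its rank is one.

**(b)** Fix $v_0$ with $\Lambda(v_0)>-\infty$. A uniform direction can be written as $v_0\cos\theta+b\sin\theta$. Here $b$ is a uniform unit vector orthogonal to $v_0$, and $\theta\in(0,\pi)$ is independent of $b$ with density proportional to $\sin^{n-2}\theta$. For fixed $b$, (2) gives
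$$
u_j(0)-\mathbb E_\theta u_j(\theta)=\int\big(\log|\sin t|-\mathbb E_\theta\log|\sin(\theta-t)|\big)\,d\nu_j(t).
$$
The first term of the integrand is at most zero. On $\mathbb R/\pi\mathbb Z$, the density of $\theta$ is symmetric and nonincreasing about $\pi/2$, while $-\log|\sin(\theta-t)|$ is symmetric and decreasing about $t$. By the Hardy-Littlewood rearrangement inequality, the second term is largest at $t=\pi/2$, where it equals $-\mathbb E\log|v_1|$. Average over $b$ and let $j\to\infty$ by monotone convergence.

For the numerical bound, let $\xi$ be standard Gaussian. Then $-\mathbb E\log|v_1|=\mathbb E\log\|\xi\|-\mathbb E\log|\xi_1|\le\frac12\log n+0.64$.

**(c)** Let $X,Y$ be independent standard Gaussian vectors and put $v=Y/\|Y\|$. Then $\mathbb E[\Gamma(X)-\Gamma(Y)\mid v]=\bar\Lambda-\Lambda(v)$, and $X_1/Y_1$ is standard Cauchy. Jensen's inequality and Theorem 3.1 give, for real $t$,
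$$
\mathbb E(\bar\Lambda-\Lambda(v)-t)_+\le\int_t^\infty\mathbb P(|X_1/Y_1|>e^s)\,ds\le\frac2\pi e^{-t}.
$$
The quantity in (c) is therefore at most $t+\frac{2K}\pi e^{-t}$. Take $t=\log(2K/\pi)$.

**(d)** The centered case follows from Theorem 3.1 and $\operatorname{Var}\log|\xi_1|=\pi^2/8$. In general, let $Z',Z''$ be independent copies of $Z-\mathbb EZ$, and set
$$
z(\theta)=(\cos^2\theta+\sin^2\theta)\,\mathbb EZ+Z'\cos2\theta+Z''\sin2\theta .
$$
For every $\theta$, the vectors $z(\theta)$ and $z(\theta+\pi/4)$ are independent copies of $Z$. Lemma A.1 with $d=2$ and (5) give $2\operatorname{Var}\Gamma(Z)\le4\cdot\frac\pi4\cdot\frac{3\pi}4$. $\square$

*Proof of Theorem 3.3.* By rotation invariance, it suffices to bound $\langle|u_j'|^q\rangle$ on almost every great circle. Differentiating (2) gives, except at finitely many points,
$$
u_j'(\theta)=\operatorname{Im}H(e^{2\mathrm i\theta}),\qquad H(\zeta)=\frac1p\sum_l\frac{1+\eta_l\zeta}{1-\eta_l\zeta}.
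$$
We finish with the classical proof of Kolmogorov's conjugate function inequality. In the open unit disc $\operatorname{Re}H>0$, so $\cos(\pi q/2)|H|^q\le\operatorname{Re}(H^q)$. The right side is harmonic and equals $1$ at the origin, so its mean on every circle $|\zeta|=\varrho<1$ is $1$. Fatou's lemma as $\varrho\to1$ gives the claim. $\square$

## C Proofs of Theorem 4.1 and Corollary 4.2

**Lemma C.1 (Uniform step bounds).** *Under (B2), every $T^j$ is holomorphic near $\mathcal K$, and (1) holds for some $0<r\le M$.*

*Proof.* Choose an open complex ball $\mathcal U$ about $x^*$ on whose closure $J_D$ is invertible and
$$
\|T(z)-x^*\|\le C'\|z-x^*\|^2\le\tfrac12\|z-x^*\|.
$$
The sets on which $T^j$ is defined and lies in $\mathcal U$ are open, increase with $j$, and cover $\mathcal K$. One of them, with index $j_0$, contains $\mathcal K$. This proves the first claim.

The set $\mathcal K'=\overline{\mathcal U}\cup\bigcup_{0\le j\le j_0}T^j(\mathcal K)$ is compact and $T$-invariant. On it, $s(z)=\|T(z)-z\|$ is continuous and vanishes only at $x^*$. On $\mathcal U$, $s(z)$ lies between $\frac12\|z-x^*\|$ and $\frac32\|z-x^*\|$, so $s(T(z))\le6C's(z)^2$. On $\mathcal K'\setminus\mathcal U$, the ratio $s(T(z))/s(z)^2$ is bounded by compactness. This gives $r$, and we take $M=\max(r,\max_{\mathcal K'}s)$. $\square$

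**Lemma C.2 (A two-constants estimate).** *Let $0<\delta<1$ and $\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<1/\delta\}$. Let $h\ge0$ be superharmonic on $\Omega$, with $h\ge1$ on a compact set $S\subset[0,1]$ of Lebesgue measure $p$. If $h(t_0)\le1/\beta$ for some $t_0\in[0,1]$ and $\beta\ge1$, then $p\le2e\,\delta^{\beta-1}$.*

*Proof.* Assume $p>0$, and set
$$
U(t)=\frac1p\int_S\log\frac1{\delta|t-s|}\,ds,\qquad B=\log\frac1\delta+\log\frac{2e}p .
$$
The function $U$ is continuous on $\mathbb C$ and harmonic off $S$. It is at most $0$ on $\partial\Omega$ and at least $\log(1/\delta)$ on $[0,1]$. Also $U\le B$ everywhere, because the integral is largest when $t$ is real and $S$ is an interval centered at $t$.

Thus $h-U/B$ is superharmonic on $\Omega\setminus S$, is nonnegative on $S$, and has nonnegative lower limit at every boundary point of $\Omega\setminus S$. The minimum principle gives $h\ge U/B$ on $\Omega$. At $t_0$ this yields $B\ge\beta\log(1/\delta)$, which is the claim. $\square$

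We also use the following result from Section 1 of Nazarov et al. (2002), in the log-concave form given at the end of that section.

**Lemma C.3 (Geometric Kannan-Lovász-Simonovits lemma).** *Let $\mu$ be a probability measure with a log-concave density on a compact convex set $\mathcal F\subset\mathbb R^n$. Let $E\subset\mathcal F$ be closed and let $\lambda>1$. Let $E_\lambda$ be the set of $y\in E$ such that every segment $I$ with $y\in I\subset\mathcal F$ satisfies $|I\setminus E|\le|I|/\lambda$. Then $\mu(E_\lambda)\le\mu(E)^\lambda$.*

*Proof of Theorem 4.1.* The claim is trivial if $j\le0$ or $\varepsilon_m\ge1$, so assume otherwise. Let $\mathcal F$ be the support of $x_0$. Since $\tau<r$, (1) shows that once a step is below $\tau$, all later steps are too. Hence
$$
E=\{x\in\mathcal F:k(x,\tau)>j\}=\{x\in\mathcal F:s_j(x)\ge\tau\}
$$
is closed.

Let $y\in\mathcal F$ satisfy $k(y,\tau)>j+m$. Then $y\in E$. By (1), $\tau/r\le s_{j+m}(y)/r\le(s_j(y)/r)^{2^m}$, and therefore
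$$
\log\frac M{s_j(y)}\le\log\frac Mr+2^{-m}\log\frac r\tau=\frac1{\beta_m}\log\frac M\tau . \tag{6}
$$

Take a segment $I=[x,x']\subset\mathcal F$ containing $y$, and put $z(t)=x+t(x'-x)$. For $t\in\Omega$ we have $\|z(t)-\hat x\|_*\le f+2f/\delta=R$, so $z(t)\in\mathcal K$. Define
$$
h(t)=\frac{\log\big(M/s_j(z(t))\big)}{\log(M/\tau)} .
$$
This function is nonnegative by (1). It is superharmonic because $s_j(z(t))$ is the norm of a holomorphic map that is not identically zero. It is at least $1$ on the compact set $S=\{t\in[0,1]:s_j(z(t))\le\tau\}$, and by (6) it is at most $1/\beta_m$ at the parameter of $y$.

Lemma C.2 gives $|I\setminus E|\le\varepsilon_m|I|$. Hence $y\in E_{1/\varepsilon_m}$, and Lemma C.3 completes the proof. $\square$

*Proof of Corollary 4.2.* **(a)** Put $a=\varepsilon_1\log(1/\varepsilon_1)\in(0,1)$, and let $k_0$ be the least integer with $\mathbb P(k\le k_0)\ge a$. Then $\mathbb P(k<k_0)<a$, and Theorem 4.1 gives $\mathbb P(k>k_0+1)\le(1-a)^{1/\varepsilon_1}\le\varepsilon_1$.

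**(b)** Taking $j=\bar k-m-1$ gives $\frac12\le\mathbb P(k>j)^{1/\varepsilon_m}$. So $\mathbb P(k\le j)\le1-2^{-\varepsilon_m}\le\varepsilon_m\log2$, and $2e\log2<4$. For the upper tail, take $j=\bar k$ and use $\mathbb P(k>\bar k)<\frac12$.

**(c)** Suppose an event has probability $p$ under the exploration law and at least $\frac12$ under the policy. The data processing inequality bounds the divergence below by $\frac12\log(1/p)-\log2$. Now apply (b). $\square$

## D Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* Put $t_i=\frac12\tan\theta_i^*$. Then $Q(z)_i=-t_iz_i^2$, so $|Q^j(z)_i|=|t_i|^{2^j-1}|z_i|^{2^j}$ for $j\ge1$. This gives the formula for $\Lambda$.

**(a)** Here $\Gamma$ and every $\Gamma_j$ with $j\ge1$ equal $\log|z_1|$ plus a constant. The slope is $w_1/v_1$, which is standard Cauchy because $(v_1,w_1)$ is rotation invariant in the plane.

**(b)** All $t_i$ are nonzero, so (A2) holds. Once $t_1\ge\max_i|t_i|$, the function $\Lambda(v)-\log t_1$ lies between $\log|v_1|$ and $0$. As $t_1\to\infty$, it converges to $\log|v_1|$ in $L^2$ by dominated convergence.

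**(c)** NR acts on each coordinate separately. An error $z$ becomes $z'=-z^2/2+O(z^3)$ in the first coordinate and $z'=z-\tan z$ in the others. Choose an absolute $R\le\frac14$ such that, for complex $|z|\le R$, these maps are defined and satisfy $|z|^2/4\le|z'|\le|z|^2$ and $|z'|\le|z|^3$, respectively. Then (B2) holds.

Take $\tau=(f/8)^{2^L}$ with $L$ a large integer. With probability $\frac12$, the first error coordinate starts with modulus at least $f/2$. After $i\le L$ steps its modulus is then at least $4(f/8)^{2^i}\ge4\tau$, so $s_{i+1}\ge\tau$. Hence $\bar k\ge L+2$.

With probability $\frac19(f/9)^{2^m-1}$, the first error coordinate starts with modulus at most $(f/9)^{2^m}$. On that event,
$$
s_{L-m+1}\le2\sqrt n\,\max\big\{(f/9)^{2^L},\,f^{3^{L-m}}\big\},
$$
which is below $\tau$ for large $L$. Thus $k\le L-m+1<\bar k-m$. $\square$

*Proof of Proposition 5.2.* Put $\varphi=\theta_2-\theta_1$ and $\alpha=\arcsin P$. The active injections satisfy
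$$
P_1+P_2=\sin\theta_1+2(1-\cos\varphi),\qquad P_2=1-\cos\varphi+\sin\varphi .
$$
The map $Q$ is unchanged by invertible linear combinations of the equations, and is conjugated by linear changes of the variables. If $(x,y)$ are the errors in $(\theta_1,\varphi)$, Taylor expansion gives
$$
Q(x,y)=\Big(-\frac{\tan\alpha}2\,x^2+\frac{y^2}{\cos\alpha},\ \frac{y^2}2\Big).
$$
In the coordinates $a=-\frac12x\tan\alpha$ and $b=y/2$, this becomes
$$
(a,b)\mapsto(a^2+cb^2,\ b^2),\qquad c=-\frac{2\sin\alpha}{\cos^2\alpha}.
$$
It vanishes only at the origin, and it acts on $t=a/b$ by $p_c(t)=t^2+c$. The condition $P>(\sqrt5-1)/2$ is equivalent to $c<-2$.

We use two classical facts (Brolin, 1965). For $c<-2$, the complex points with bounded $p_c$-orbit form a compact set $\mathcal J\subset\mathbb R$ of length zero. There is also a probability measure $\mu$ on $\mathcal J$ such that
$$
\lim_{j\to\infty}2^{-j}\log\max\{1,|p_c^j(t)|\}=\int\log|t-s|\,d\mu(s).
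$$
Off $\mathcal J$, this convergence and the divergence $p_c^j\to\infty$ are locally uniform.

Changing the norm does not change $\Gamma$, so $\Gamma=\int\log|a-sb|\,d\mu(s)$. Parameterize the unit circle of the original coordinates by $\theta$. Each $a-sb$ is a nonzero real linear form, hence a multiple of $\sin(\theta-t(s))$ with $t(s)$ smooth. So $u(\theta)=\Lambda(\cos\theta,\sin\theta)$ has the form (3) for every $\theta$, with $\nu$ supported on a compact null set $Z$.

Off $Z$, the function $u$ is smooth and
$$
H(e^{2\mathrm i\theta})=\mathrm i\,u'(\theta),\qquad H(\zeta)=\int\frac{1+e^{-2\mathrm it}\zeta}{1-e^{-2\mathrm it}\zeta}\,d\nu(t).
$$
For $\lambda>0$, the function $e^{-\lambda H}$ is bounded and holomorphic in the disc. Its boundary mean equals its value at the origin, so $\langle e^{-\mathrm i\lambda u'}\rangle=e^{-\lambda}$. This is the characteristic function of the standard Cauchy law; the calculation is a form of the identity of Boole (1857). In particular, $u'$ is not integrable, so $u$ has infinite total variation.

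It remains to prove convergence of the slopes. Write the squared Euclidean norm as a positive definite form $N(a,b)$, and let $(a_j,b_j)$ be the iterates. Near a point $\theta\notin Z$ with $b\ne0$, we have $b_j/a_j\to0$ uniformly on a complex neighborhood. For large $j$, the functions $2^{-j-1}\log|N(a_j,b_j)|$ are therefore harmonic there and converge uniformly. They agree with $\Gamma_j$ for real $\theta$, so the slopes of $\Gamma_j$ converge to $u'$. $\square$
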